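\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SPDl}{\SPD^{\mathrm{Log}}}
\newcommand{\SPDs}{\SPD^{\mathrm{spec}}}

\title{Uniqueness in Metric Double Integral Regularization\\ Characterizes Non-Positive Curvature}
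\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the metrics for which denoising and inpainting with metric double integrals is uniquely solvable. For a proper metric space of values, minimizers are unique for all data and all exponents $p>1$ if and only if the space is non-positively curved in the sense of Busemann. For a single exponent, uniqueness forces a hidden convexity, which we show to be equivalent to the existence of continuous approximate solvers. On a small ball of radius $R$ with positive curvature, uniqueness is lost when $p-1$ falls below the order $R^2$, and this order is sharp. For diffusion tensors with the Bures--Wasserstein metric, uniqueness holds under arbitrary spectral bounds exactly when $p\ge2$.
\end{abstract}

\section{Introduction}
In this paper we ask which metrics make the reconstruction of an image by \emph{metric double integral regularization} unique. The method is due to Ciak, Melching and Scherzer \cite{CMS} and was adapted to diffusion tensor images by Frischauf, Melching and Scherzer \cite{FMS}. Given data $v$ on $\Omega\subset\R^n$, with values in a metric space $(K,d)$ and ignored on an inpainting domain $D$, one minimizes
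\begin{equation}\label{eq:F}
\boxed{\F_{(\alpha,D,v)}(w):=\int_{\Omega\setminus D}d^p(w(x),v(x))\,\mathrm{d}x+\alpha\Phi(w),}
\end{equation}
where $\alpha>0$ and
\begin{equation}\label{eq:Phi}
\boxed{\Phi(w):=\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{n+ps}}\,\rho^l(x-y)\,\mathrm{d}(x,y).}
\end{equation}
Here $\rho$ is a mollifier, which is present for $l=1$ and absent for $l=0$.

Minimizers exist for every closed set of matrices and every metric equivalent to the Euclidean one \cite{CMS}. Uniqueness is proved in \cite{FMS} for the log-Euclidean metric, as a consequence of non-positive curvature. It is natural to ask whether the curvature condition is needed. Some metrics used for diffusion tensors have positive curvature, among them the Procrustes or Bures--Wasserstein metric \cite{DKZ,BJL}. Moreover, the experiments in \cite{FMS} mostly use $p=1.1$, where $d^p$ has little convexity to spare.

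We obtain the following answers.
\begin{enumerate}
\item Fix $\Omega$, $s$, $l$ and $\rho$. Minimizers are unique for all $(\alpha,D,v)$ and all $p>1$ \emph{if and only if} $(K,d)$ is a Busemann space (Theorem~\ref{thm:main}). We assume only that closed balls of $K$ are compact. Even the existence of geodesics is a consequence of uniqueness.
\item For a single $p$, uniqueness implies a hidden convexity of the functionals \eqref{eq:F}. This convexity holds if and only if almost minimizers can be chosen continuously in the data (Theorem~\ref{thm:hidden}). For $sp<1$ it holds for all domains and mollifiers if and only if $d^p$ is jointly convex with respect to some mean on $K$ (Theorem~\ref{thm:mean}).
\item On a small Riemannian ball of radius $R$ with a positive sectional curvature at its center, uniqueness holds for $p\ge1+CR^2$ and fails for $p\le1+cR^2$ (Theorem~\ref{thm:balls}).
\item For the Bures--Wasserstein metric the critical exponent is $2$ (Theorem~\ref{thm:BW}). For the Euclidean metric on the set $\SPDl_z$ of \cite{FMS}, uniqueness holds for all $p>1$ exactly when $z\le\sqrt2$ (Corollary~\ref{cor:euclid}).
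\end{enumerate}

That non-positive curvature is sufficient for the convexity of such energies is well known, see for instance \cite{Jost,Bacak,WDS}. In positive curvature, uniqueness in small balls is known for harmonic maps \cite{JK,Kendall,LP} and for $p$-harmonic maps with $p\ge2$ \cite{FR}. Riemannian $p$-means are unique in balls of a radius that does not shrink as $p\to1$ \cite{Afsari}, so the effect in (c) is caused by the double integral. For non-uniqueness of Fr\'echet means see \cite{HL}.

The closest converse results we know of concern linear spaces. Christof and Hafemeyer \cite{CH} use the convexity of Chebyshev sets \cite{Klee} to show that a tracking problem which is uniquely solvable for all data has an affine state equation. Continuous near best approximations are studied in \cite{KKV}. The principle that unique minimizers force a minimax equality has been developed by Ricceri \cite{Ricceri}, and it underlies our first step. In our problem neither the images nor the data have a linear structure, and we replace convex combinations of data by fine laminates.

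Section~\ref{sec:not} fixes the setting and Section~\ref{sec:hidden} treats a single exponent. In Section~\ref{sec:curv} we let $p$ tend to $1$ and prove the results on curvature. Section~\ref{sec:DT} contains the applications to diffusion tensors.

\section{Notation and Setting}\label{sec:not}
We first collect the standing assumptions and the compactness properties of the functional.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $\Omega\subset\R^n$, $n\ge2$, is a bounded, connected Lipschitz domain, and $1<p<\infty$, $0<s<1$, $l\in\{0,1\}$.
\item $\rho$ is a \emph{mollifier}: a non-negative radial function in $C_c^\infty(\R^n)$ with integral $1$, such that $\{\rho\ge\tau\}$ is a closed ball of positive radius about $0$ for some $0<\tau<\max\rho$.
\item $(K,d)$ is a nonempty \emph{proper} metric space, that is, its closed balls are compact.
\end{enumerate}
\end{assumption}

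The set $L^p(\Omega;K)$ consists of the measurable maps $w$ with $d(w,A)\in L^p(\Omega)$ for $A\in K$. It carries the metric $d_p(w,v):=\|d(w,v)\|_{L^p(\Omega)}$, to which all topological statements about images refer. We put $W^{s,p}(\Omega;K):=\{w\in L^p(\Omega;K):\Phi(w)<\infty\}$. For a closed set of matrices with a metric equivalent to the Euclidean one, these are the sets used in \cite{FMS}.

\begin{definition}[Instances]
An \emph{instance} is a triple $\theta=(\alpha,D,v)$ with $\alpha>0$, $D\subset\Omega$ measurable, $|\Omega\setminus D|>0$ and $v\in L^p(\Omega;K)$. The set $\Theta$ of instances carries the metric $|\alpha-\alpha'|+|D\triangle D'|+d_p(v,v')$. The \emph{denoising instances}, for which $D=\emptyset$, form the subset $\Theta_0$.
\end{definition}

\begin{lemma}\label{lem:comp}\leavevmode
\begin{enumerate}
\item $\Phi$ is lower semicontinuous and vanishes only on constant maps.
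\item Let $A\in K$ and $C>0$. The maps $w\in W^{s,p}(\Omega;K)$ with $\Phi(w)\le C$ and $\int_Ed^p(w,A)\le C$ for some $E\subset\Omega$, $|E|\ge1/C$, form a relatively compact set.
\item Every $\F_\theta$ has compact sublevel sets and attains its minimum. Both $\min\F_\theta$ and $\F_\theta(w)$, for $w\in W^{s,p}(\Omega;K)$, are continuous in $\theta$. If $\theta_j\to\theta$, then every sequence of minimizers of the $\F_{\theta_j}$ has a subsequence converging to a minimizer of $\F_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from Fatou's lemma, the positivity of the kernel near the diagonal and the connectedness of $\Omega$.

For real functions, $\|f\|_{L^p}+\Phi(f)^{1/p}$ is an equivalent norm on $W^{s,p}(\Omega)$, which embeds compactly into $L^p(\Omega)$ \cite[Thm.~7.1]{DPV}. With (a), the usual argument by contradiction gives $\|f-f_\Omega\|^p_{L^p}\le C'\Phi(f)$, where $f_\Omega$ is the mean value. Hence, for a sequence $w_j$ as in (b) and $F\in K$, the functions $d(w_j,F)$ are bounded in $W^{s,p}(\Omega)$. Along a subsequence they converge in $L^p$ and almost everywhere for all $F$ in a countable dense set. Since $K$ is proper, $w_j$ then converges almost everywhere, and by Vitali's theorem in $d_p$.

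The fidelity term is jointly continuous in $(D,v,w)$. Thus (c) follows from (a) and (b) by the direct method.
\end{proof}

\section{Metric double integral regularization with a fixed exponent}\label{sec:hidden}
The goal of this section is to show that uniqueness always comes with some form of convexity.

\subsection{Hidden convexity}
We start with two properties of the whole family of functionals. The first is the midpoint version of a notion of Fan \cite{Fan}.

\begin{definition}
Let $\Theta'\in\{\Theta_0,\Theta\}$. The problem is \emph{convexlike} on $\Theta'$ if for all $w_1,w_2\in W^{s,p}(\Omega;K)$ there is $\bar w\in W^{s,p}(\Omega;K)$ such that
\begin{equation}\label{eq:cl}
\boxed{\F_\theta(\bar w)\le\tfrac12\F_\theta(w_1)+\tfrac12\F_\theta(w_2)\quad\text{for all }\theta\in\Theta'.}
\end{equation}
It is \emph{stably solvable} on $\Theta'$ if for every $\ve>0$ there is a continuous map $S:\Theta'\to L^p(\Omega;K)$ with $\F_\theta(S(\theta))\le\min\F_\theta+\ve$ for all $\theta\in\Theta'$.
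\end{definition}

Letting $\alpha\to\infty$ and $\alpha\to0$ in \eqref{eq:cl} gives, for all $v\in L^p(\Omega;K)$,
\begin{equation}\label{eq:split}
\Phi(\bar w)\le\tfrac12\Phi(w_1)+\tfrac12\Phi(w_2),\qquad
d_p^p(\bar w,v)\le\tfrac12d_p^p(w_1,v)+\tfrac12d_p^p(w_2,v).
\end{equation}
For $A,B\in K$ we define the compact set
\[
Z(A,B):=\big\{M\in K:\ d^p(M,F)\le\tfrac12d^p(A,F)+\tfrac12d^p(B,F)\ \text{for all }F\in K\big\}.
\]
If $\Theta'=\Theta$, we can vary $D$ and take constant data from a countable dense subset of $K$. This yields
\begin{equation}\label{eq:pointwise}
\bar w(x)\in Z(w_1(x),w_2(x))\quad\text{for a.e. }x\in\Omega.
\end{equation}

\begin{theorem}\label{thm:hidden}
Let Assumption~\ref{ass} hold and let $\Theta'\in\{\Theta_0,\Theta\}$. The problem is stably solvable on $\Theta'$ if and only if it is convexlike on $\Theta'$. Both properties hold if $\F_\theta$ has a unique minimizer for every $\theta\in\Theta'$.
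\end{theorem}

\begin{proof}
Unique minimizers depend continuously on $\theta$ by Lemma~\ref{lem:comp}, so only the equivalence needs a proof.

\textbf{Stably solvable implies convexlike.} Fix $w_1,w_2$ and denote the right-hand side of \eqref{eq:cl} by $b(\theta)$. The sets $\{\F_\theta\le b(\theta)+3\ve\}$ are compact. It therefore suffices to find a common point of these sets for one arbitrary $\ve>0$ and finitely many instances $\theta_i=(\alpha_i,D_i,v_i)$, $1\le i\le N$. Let $S$ be a continuous map belonging to this $\ve$.

Let $\Delta\subset\R^N$ be the probability simplex. For $\lambda\in\Delta$ and $j\in\N$ we divide $\Omega$ into the layers
\[
E_i^{\lambda,j}:=\big\{x\in\Omega:\ \lambda_1+\dots+\lambda_{i-1}\le jx_1-\lfloor jx_1\rfloor<\lambda_1+\dots+\lambda_i\big\}.
\]
Then
\begin{equation}\label{eq:lam}
\int_{E_i^{\lambda,j}}f\to\lambda_i\int_\Omega f\quad(j\to\infty),
\end{equation}
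uniformly for $\lambda\in\Delta$ and for $f$ in a compact subset of $L^1(\Omega)$. This is clear for a single $f\in C_c(\Omega)$ and follows in general by density.

Let $\theta^{\lambda,j}$ have the parameter $\sum_i\lambda_i\alpha_i$, and let its inpainting domain and data agree with $D_i$ and $v_i$ on $E_i^{\lambda,j}$. By \eqref{eq:lam}, for large $j$ the complement of the inpainting domain has measure at least $\frac12\min_i|\Omega\setminus D_i|$. So $\theta^{\lambda,j}\in\Theta'$, and it depends continuously on $\lambda$. The image $u^{\lambda,j}:=S(\theta^{\lambda,j})$ satisfies
$\F_{\theta^{\lambda,j}}(u^{\lambda,j})\le\sum_i\F_{\theta_i}(w_1)+\ve$. By Lemma~\ref{lem:comp}(b) all these images lie in one compact set. Applying \eqref{eq:lam} to the fidelity terms, we can fix $j$ such that
\[
\Big|\F_{\theta^{\lambda,j}}(w)-\sum_i\lambda_i\F_{\theta_i}(w)\Big|\le\ve
\quad\text{for all }\lambda\in\Delta,\ w\in\{w_1,w_2,u^{\lambda,j}\}.
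\]
Comparing $u^{\lambda,j}$ with $w_1$ and $w_2$ now gives
\[
\sum_i\lambda_i\big(\F_{\theta_i}(u^{\lambda,j})-b(\theta_i)\big)\le3\ve\quad\text{for all }\lambda\in\Delta.
\]
The sets $C_i:=\{\lambda\in\Delta:\F_{\theta_i}(u^{\lambda,j})\le b(\theta_i)+3\ve\}$ are closed, and every $\lambda$ belongs to some $C_i$ with $\lambda_i>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that such sets have a common point $\lambda$. The image $u^{\lambda,j}$ is then the required one.

\textbf{Convexlike implies stably solvable.} Call $\bar w$ an \emph{average} of $w_1,\dots,w_N$ if $\F_\theta(\bar w)\le\frac1N\sum_i\F_\theta(w_i)$ for all $\theta\in\Theta'$. Averages exist: iterating \eqref{eq:cl} gives the analogous inequality for dyadic weights, and compactness of sublevel sets lets us pass to the limit. A sublevel set of $\F_\theta$ contains all averages of its elements. Letting $\alpha\to0$, the same holds for closed $d_p$-balls. If $\bar w$ and $\bar w'$ are averages of $(w_i)_{i\in I}$ and $(w_j)_{j\in J}$, where $J\subset I$ and $|I|\le N$, then
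\begin{equation}\label{eq:shrink}
d_p^p(\bar w,\bar w')\le\frac1{|I||J|}\sum_{i\in I,\,j\in J}d_p^p(w_i,w_j)\le\Big(1-\frac1N\Big)\max_{i,j\in I}d_p^p(w_i,w_j).
\end{equation}

By Lemma~\ref{lem:comp}(c) and paracompactness, $\Theta'$ has a locally finite open cover $(O_a)$ with images $w_a$ such that $\F_\theta(w_a)\le\min\F_\theta+\ve$ on $O_a$. A subordinate partition of unity $\varphi=(\varphi_a)$ maps $\Theta'$ into the nerve of the cover. Assign $w_a$ to the vertex $a$. Subdivide the nerve barycentrically again and again, each time assigning to a new barycenter an average of the images at the vertices of its simplex.

Consider an original simplex with $N$ vertices. By \eqref{eq:shrink}, after $r$ subdivisions the images at the vertices of each small simplex have diameter at most $C(1-1/N)^{r/p}$. All images assigned later inside that small simplex stay within this distance of them, because balls contain averages. So on each simplex the assignment is uniformly continuous, with values in a compact sublevel set. It extends to a map $T$ on the nerve which is continuous on every simplex. The map $S:=T\circ\varphi$ is continuous by local finiteness. Finally, $S(\theta)$ lies in $\{\F_\theta\le\min\F_\theta+\ve\}$, because every $w_a$ with $\varphi_a(\theta)>0$ does.
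\end{proof}

\subsection{Convex means}
Next we translate \eqref{eq:cl} into a property of $K$ alone.

\begin{definition}[Convex mean]
Let $p\ge1$. A \emph{$p$-convex mean} is a map $\m:K\times K\to K$ with $\m(A,A)=A$ and
\begin{equation}\label{eq:mean}
d^p\big(\m(A,B),\m(A',B')\big)\le\tfrac12d^p(A,A')+\tfrac12d^p(B,B')
\end{equation}
for all $A,B,A',B'\in K$. It is \emph{strict} if the inequality is strict whenever $A\ne B$ and $A'=B'$.
\end{definition}

For $p>1$ the point $\m(A,B)$ need not lie on a geodesic from $A$ to $B$. By the power mean inequality, a (strict) $p$-convex mean is a (strict) $q$-convex mean for all $q\ge p$.

\begin{lemma}\label{lem:suff}
If $K$ has a $p$-convex mean, the problem is convexlike on $\Theta$. If the mean is strict, every $\F_\theta$ has a unique minimizer.
\end{lemma}

\begin{proof}
The mean is continuous, and $\bar w:=\m(w_1,w_2)$ satisfies \eqref{eq:cl}. Let $\m$ be strict, let $w_1,w_2$ be minimizers and put $E:=\{w_1=w_2\}$. Equality must hold almost everywhere in the integrands of \eqref{eq:cl}. The fidelity term gives $\Omega\setminus D\subset E$ up to a null set. The regularizer shows that its kernel vanishes almost everywhere on $(\Omega\setminus E)\times E$. By Lemma~\ref{lem:comp}(a) the function $\chi_E$ is constant, so $w_1=w_2$.
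\end{proof}

The proof of the converse passes through random means. These are analogues of the fractional polymorphisms of discrete optimization \cite{TZ}.

\begin{theorem}\label{thm:mean}
Let $sp<1$ and $l=1$. The problem is stably solvable on $\Theta$ for every $\Omega$ and $\rho$ as in Assumption~\ref{ass} if and only if $K$ has a $p$-convex mean. In particular, such a mean exists if minimizers are always unique.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:hidden} and Lemma~\ref{lem:suff} it remains to construct a mean when the problem is always convexlike. Fix $A,B\in K^N$ with $N\ge2$, and put
\[
X:=\prod_{i=1}^NZ(A_i,B_i),\qquad c_{ij}:=\tfrac12d^p(A_i,A_j)+\tfrac12d^p(B_i,B_j).
\]

\textbf{Step 1:} \emph{For all weights $W_{ij}\ge0$ there is $M\in X$ with}
\begin{equation}\label{eq:graph}
\sum_{i<j}W_{ij}\,d^p(M_i,M_j)\le\sum_{i<j}W_{ij}\,c_{ij}.
\end{equation}
Let $Q_i$ be the unit ball about $10^ie_1$. The distances between points of $Q_i$ and $Q_j$, $i<j$, lie in pairwise disjoint compact intervals $I_{ij}\subset(3,\infty)$. Choose a non-negative radial $\sigma\in C_c^\infty(\R^n)$ which vanishes for $|h|\le2$ and equals $W_{ij}|h|^{n+ps}$ for $|h|\in I_{ij}$. Let $\rho_0$ be a radially decreasing mollifier supported in the unit ball. For small $t>0$ the function $\rho_0+t\sigma$ is a mollifier up to a constant factor, which plays no role in \eqref{eq:split}.

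Let $\Omega$ be the union of the $Q_i$ and a cylinder of radius $\delta$ around the segment through their centers. Let $w_1=A_i$ and $w_2=B_i$ on $Q_i$, and let both equal $A_1$ elsewhere. Since $sp<1$, the function $|x-y|^{-n-ps}$ is integrable on $Q_i\times(\R^n\setminus Q_i)$. The contribution of the cylinder to the energies thus vanishes as $\delta\to0$. Choosing $\delta=\delta(t)$ small, we obtain from \eqref{eq:split}
\[
\Phi(\bar w)\le2t|Q_1|^2\sum_{i<j}W_{ij}\,c_{ij}+o(t)\quad(t\to0).
\]
In particular the $\rho_0$-energy of $\bar w$ on $Q_i$ tends to zero. By \eqref{eq:pointwise} and Lemma~\ref{lem:comp}, along a sequence $t\to0$ the maps $\bar w|_{Q_i}$ converge to constants $M_i\in Z(A_i,B_i)$. Keeping only the interactions between different balls and dividing by $t$ gives \eqref{eq:graph}.

\textbf{Step 2:} \emph{There is $M\in X$ with $d^p(M_i,M_j)\le c_{ij}$ for all $i,j$.} Call the law of a random point $M\in X$ \emph{admissible for $(A,B)$} if $\E\,d^p(M_i,M_j)\le c_{ij}$ for all $i,j$. The vectors of these expectations, taken over all laws on $X$, form a compact convex set. By Step~1 and the separation theorem, admissible laws exist. They form a weakly compact set, and we choose one that minimizes
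\[
V:=\sum_i\E\,d^p(M_i,M_i'),
\]
where $M'$ is an independent copy of $M$.

Given $(M,M')$, draw $Y$ from a law admissible for $(M,M')$. Since $Z(M_i,M_i')\subset Z(A_i,B_i)$, this law lives on $X$. It can be selected measurably, because admissibility is a closed condition on a compact metric space. The unconditional law of $Y$ is admissible for $(A,B)$. If $(\tilde M,\tilde M',\tilde Y)$ is an independent copy of $(M,M',Y)$, two applications of the definition of $Z$ give
\[
d^p(Y_i,\tilde Y_i)\le\tfrac14\big(d^p(M_i,\tilde M_i)+d^p(M_i,\tilde M_i')+d^p(M_i',\tilde M_i)+d^p(M_i',\tilde M_i')\big).
\]
The expectations of the right-hand sides add up to $V$. By minimality, equality holds almost surely, and so at every pair of points in the support of $(M,M',Y)$. Taking the same point twice yields $0=\frac12d^p(M_i,M_i')$. Hence $M=M'$ almost surely, and $M$ is deterministic.

\textbf{Step 3:} By Step~2 any finitely many of the inequalities \eqref{eq:mean} have a solution in the compact product $\prod_{(A,B)\in K^2}Z(A,B)$. So all of them have a common solution $\m$. As $Z(A,A)=\{A\}$, it is a $p$-convex mean.
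\end{proof}

\section{Uniqueness and curvature}\label{sec:curv}
From now on $\Omega$, $s$, $l$ and $\rho$ are arbitrary but fixed. As $p\to1$, the second inequality in \eqref{eq:split} forces $\bar w$ towards the pointwise midpoint of $w_1$ and $w_2$. We first study the limit and then determine how close to $1$ the exponent must be for curvature to matter.

\subsection{Characterization of uniqueness}
A \emph{midpoint} of $A,B\in K$ is a point at distance $\frac12d(A,B)$ from both.

\begin{definition}[Busemann space]
$(K,d)$ is a \emph{Busemann space} if any two points have exactly one midpoint and the midpoint map is a $1$-convex mean.
\end{definition}

Equivalently, $K$ is geodesic and $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex for any two constant speed geodesics. A complete connected Riemannian manifold is a Busemann space if and only if it is a Hadamard manifold \cite{Busemann}.

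\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. The following are equivalent.
\begin{enumerate}
\item $(K,d)$ is a Busemann space.
\item For every $p>1$ and every $\theta\in\Theta$, the functional $\F_\theta$ has a unique minimizer.
\item For some sequence of exponents $p_j\downarrow1$, every denoising instance has a unique minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:suff} we need only the known fact that the midpoint map $\m$ is strict for $p>1$, which we prove for completeness. Suppose that equality holds in \eqref{eq:mean} with $A'=B'=F$. Then $A$, $B$ and $M:=\m(A,B)$ have the same distance $r$ from $F$. Both $\m(A,F)$ and $\m(B,F)$ are within $r/2$ of $M$ and of $F$, so both equal $F':=\m(M,F)$. Thus $A$, $B$ and $M$ have the same distance $r/2$ from $F'$. Iterating gives $d(A,B)\le2^{1-k}r$ for all $k$, so $A=B$.

Clearly (b) implies (c). We assume (c) and prove (a) in two steps.

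\textbf{Step 1:} \emph{For all $A,B,A',B'\in K$ there are midpoints $M$ of $A,B$ and $M'$ of $A',B'$ with}
\begin{equation}\label{eq:four}
d(M,M')\le\tfrac12d(A,A')+\tfrac12d(B,B').
\end{equation}
We may assume $sp_1<1$. Let $E$ be a ball with closure in $\Omega$. Put $(w_1,w_2):=(A,B)$ on $E$ and $(w_1,w_2):=(A',B')$ on $\Omega\setminus E$. These maps have finite energy. Theorem~\ref{thm:hidden} provides $\bar w_j$ satisfying \eqref{eq:split} with $p=p_j$. Define
\[
L:=d(w_1,w_2),\qquad g_j:=\max\{d(\bar w_j,w_1),d(\bar w_j,w_2)\}-L/2\ \ge0.
\]
In \eqref{eq:split} let $v(x)$ be whichever of $w_1(x),w_2(x)$ is farther from $\bar w_j(x)$. This gives $\int(L/2+g_j)^{p_j}\le\frac12\int L^{p_j}$, and therefore
\[
\int_\Omega g_j^{p_j}\le\big(\tfrac12-2^{-p_j}\big)\int_\Omega L^{p_j}\to0.
\]
So $g_j\to0$ in measure.

Let $\pi_j$ be the probability measure on $E\times(\Omega\setminus E)$ with density proportional to $\rho^l(x-y)|x-y|^{-n-sp_j}$. All these densities are bounded by the integrable function $C|x-y|^{-n-sp_1}$. Hence there are $\ve_j\to0$ such that $G_j:=\{(x,y):g_j(x),g_j(y)\le\ve_j\}$ satisfies $\pi_j(G_j)\to1$. The first inequality in \eqref{eq:split} implies
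\[
\int d^{p_j}(\bar w_j(x),\bar w_j(y))\,\mathrm{d}\pi_j\le c_j:=\tfrac12d^{p_j}(A,A')+\tfrac12d^{p_j}(B,B').
\]
Choose $(x_j,y_j)\in G_j$ at which the integrand is at most $c_j/\pi_j(G_j)$. Since $K$ is proper, a subsequence of $(\bar w_j(x_j),\bar w_j(y_j))$ converges. The limit is a pair of midpoints satisfying \eqref{eq:four}.

\textbf{Step 2:} \emph{Midpoints are unique.} A complete space with midpoints is geodesic, and every midpoint lies on a geodesic. So it suffices to show that two unit speed geodesics $\gamma_1,\gamma_2:[0,\ell]\to K$ from $A$ to $B$, $\ell=d(A,B)$, agree at every $t\in(0,\ell)$.

Let $p=p_1$ and choose $E\subset\Omega$ with $|E|\,t^{p-1}=|\Omega\setminus E|\,(\ell-t)^{p-1}$. Then $t$ is the only minimizer on $[0,\ell]$ of
\[
\psi(\tau):=|E|\,\tau^p+|\Omega\setminus E|\,(\ell-\tau)^p.
\]
Let $v=A$ on $E$ and $v=B$ elsewhere, and let $w_\alpha$ be the minimizer for $(\alpha,\emptyset,v)$. Put $r(M):=\min\{d(A,M),\ell\}$. The maps $\gamma_i\circ r$ are $1$-Lipschitz and fix $A$ and $B$, so composing with them does not increase the functional. Uniqueness gives
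\[
w_\alpha=\gamma_1\circ r\circ w_\alpha=\gamma_2\circ r\circ w_\alpha.
\]
Comparison with the constant $\gamma_1(t)$ bounds the minimal value by $\psi(t)$. By Lemma~\ref{lem:comp}, along a sequence $\alpha\to\infty$ the maps $w_\alpha$ converge to a constant $M$. It satisfies $M=\gamma_1(r(M))=\gamma_2(r(M))$ and $\psi(r(M))\le\psi(t)$. Hence $r(M)=t$ and $\gamma_1(t)=\gamma_2(t)$.
\end{proof}

\subsection{Small balls with positive curvature}
Let $\mathcal M$ be a smooth connected Riemannian manifold with distance $d$, and let $K_R$ be the closed ball of radius $R$ about a point $o$. We use normal coordinates at $o$, so that $K_R=\{|a|\le R\}$ for small $R$.

Near $(0,0)$ the function $d^2$ is smooth, with Taylor polynomial $|a-b|^2-\frac13\mathcal R(a,b)$ of degree four. Here $\mathcal R(a,b)$ is $|a\wedge b|^2$ times the sectional curvature at $o$ of the plane spanned by $a$ and $b$. Both $d^2$ and this polynomial vanish on the diagonal together with their first derivatives. Taylor's formula in $b$ about $b=a$ therefore gives
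\begin{align}
d(a,b)&=|H(a,b)(a-b)|,\label{eq:H}\\
d^2(a,b)&=|a-b|^2-\tfrac13\mathcal R(a,b)+O(R^3|a-b|^2)\quad\text{on }K_R\times K_R,\label{eq:exp}
\end{align}
where $H$ is a smooth matrix function with $H(0,0)=I$ and $DH(0,0)=0$.

\begin{theorem}\label{thm:balls}\leavevmode
\begin{enumerate}
\item There are $R_0,C_0>0$, depending only on $(\mathcal M,o)$, such that for $R\le R_0$, $K=K_R$ and $p\ge1+C_0R^2$ every $\F_\theta$ has a unique minimizer.
\item Let some sectional curvature at $o$ be positive. There are $R_1,c_1>0$, depending only on $(\mathcal M,o)$, $n$ and $s$, with the following property. If $R\le R_1$, $1<p\le1+c_1R^2$, and $K$ is proper with $K_R\subset K\subset\mathcal M$, then the problem is not stably solvable on $\Theta$. In particular, some instance has more than one minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We construct a strict mean by pulling the coordinate midpoint towards $o$. For $p=2$ this is in the spirit of the retractions in \cite{LP}. With a constant $\Lambda\ge1$ to be chosen, and $\Lambda R^2\le\frac12$, put
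\[
\m(a+\xi,a-\xi):=(1-\Lambda|\xi|^2)\,a\in K_R.
\]
Let $A,B=a\pm\xi$ and $A',B'=b\pm\zeta$ lie in $K_R$, and set
\[
h:=a-b,\qquad q:=\xi-\zeta,\qquad V^2:=|\xi|^2+|\zeta|^2,\qquad H_0:=H(a,b).
\]
Below $1<p\le2$, $R$ is small, and $C$ does not depend on $\Lambda$, $R$ or $p$.

Write $H(a\pm\xi,b\pm\zeta)=\bar H\pm H_1$, so that $|\bar H-H_0|\le CV^2$ and $|H_1|\le CRV$. By \eqref{eq:H}, the distances $d(A,A')$ and $d(B,B')$ equal $|P\pm Q|$, where $P=\bar Hh+H_1q$ and $Q=\bar Hq+H_1h$. We use the two-point inequality (see \cite{BCL})
\[
\big(\tfrac12|x+y|^p+\tfrac12|x-y|^p\big)^{2/p}\ge x^2+(p-1)y^2=(2-p)x^2+(p-1)(x^2+y^2)
\]
for the real numbers defined by $x\pm y=|P\pm Q|$. As $x\ge|P|$ and $x^2+y^2=|P|^2+|Q|^2$, we get
\begin{equation}\label{eq:lower}
\begin{aligned}
\big(\tfrac12d^p(A,A')+\tfrac12d^p(B,B')\big)^{2/p}&\ge|P|^2+(p-1)|Q|^2\\
&\ge|H_0h|^2-CV^2|h|^2-CRV|h||q|+\tfrac{p-1}2|q|^2.
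\end{aligned}
\end{equation}

For $M:=\m(A,B)$ and $M':=\m(A',B')$ we have $|H(M,M')-H_0|\le C\Lambda R^2V^2$ and
\[
M-M'=\big(1-\tfrac\Lambda2V^2\big)h-\tfrac\Lambda2\big(|\xi|^2-|\zeta|^2\big)(a+b).
\]
The last term has norm at most $C\Lambda RV|q|$. For small $R$ it follows that $d(M,M')\le(1-\frac\Lambda4V^2)|H_0h|+C\Lambda RV|q|$, and so
\begin{equation}\label{eq:upper}
d^2(M,M')\le|H_0h|^2-\tfrac\Lambda8V^2|h|^2+C\Lambda RV|h||q|+C\Lambda^2R^2|q|^2.
\end{equation}
By Young's inequality, the left-hand side of \eqref{eq:lower} exceeds that of \eqref{eq:upper} by at least
\[
\big(\tfrac\Lambda8-C_*\big)V^2|h|^2+\big(\tfrac{p-1}2-C_*\Lambda^2R^2\big)|q|^2,
\]
with $C_*\ge1$ independent of $\Lambda$, $R$ and $p$. Choose $\Lambda=8C_*$, $C_0=4C_*\Lambda^2$, and then $R_0$ small. For $p=1+C_0R^2\le2$ the excess is at least $\frac{p-1}4|q|^2$, which is positive if $\zeta=0\ne\xi$. So $\m$ is a strict $p$-convex mean for this and all larger $p$, and Lemma~\ref{lem:suff} applies.
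\end{proof}

\begin{proof}[Proof of (b)]
Let $e_1,e_2$ be orthonormal vectors spanning a plane of positive curvature at $o$, and let $\B$ be the unit ball of $\R^n$. We test \eqref{eq:cl} with a constant and with the map
\[
U(x):=\chi_\B(x)\,(x_1e_1+x_2e_2).
\]
Fix $p_0\in(1,2]$ with $sp_0<1$, and let $\mathrm{d}\mu_p:=|x-y|^{-n-sp}\,\mathrm{d}(x,y)$ on $\R^n\times\R^n$. If (b) is false, then by Theorem~\ref{thm:hidden} there is a sequence of problems, convexlike on $\Theta$, along which $R\to0$ and $p-1=o(R^2)$. We omit the index of the sequence and assume $p\le p_0$.

\textbf{Step 1: Removing the domain.} We may assume $0\in\Omega$. For small $r>0$ let $w_1=0$ and $w_2(x)=RU(x/r)$. By \eqref{eq:pointwise}, $\bar w$ is pointwise within $2^{-1/p}|w_2|$ of both $w_1$ and $w_2$. So we can write $\bar w(x)=Ru_r(x/r)$, with $u_r=0$ outside $\B$. After rescaling, the first inequality in \eqref{eq:split} involves the measure $\rho^l(r(x-y))\,\mathrm{d}\mu_p$ on $(\Omega/r)^2$. Since $\rho(0)>0$, the $u_r$ are bounded in $W^{s,p}(\B)$, and they converge almost everywhere to some $u$ along a sequence $r\to0$. Fatou's lemma and dominated convergence give
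\begin{gather}
|u|\le2^{-1/p}|U|,\qquad d(Ru,RU)\le2^{-1/p}R|U|,\label{eq:near}\\
\int d^p(Ru(x),Ru(y))\,\mathrm{d}\mu_p\le\frac12\int d^p(RU(x),RU(y))\,\mathrm{d}\mu_p.\label{eq:energy}
\end{gather}

\textbf{Step 2: $u$ is close to $U/2$.} Write $u=U/2+\xi$. Note that $u\wedge U=\xi\wedge U$ and $4^{-1/p}=\frac14+o(R^2)$. Squaring \eqref{eq:near} and using \eqref{eq:exp} gives, uniformly in $x$,
\[
|\xi|^2+\xi\cdot U\le o(R^2)|U|^2,\qquad|\xi|^2-\xi\cdot U\le o(R^2)|U|^2+CR^2|\xi|^2.
\]
Consequently
\begin{equation}\label{eq:xi}
|\xi|^2+|\xi\cdot U|\le o(R^2)|U|^2.
\end{equation}

\textbf{Step 3: The flat energy.} Let $I_p(u):=\int|u(x)-u(y)|^p\,\mathrm{d}\mu_p$. By dominated convergence $I_p(U)\to I_1(U)<\infty$. For $x\in\B$ with $U(x)\ne0$ and $\delta>0$ consider
\[
f_\delta(x):=\int_{|x-y|>\delta}\frac{|U(x)-U(y)|^{p-2}\,(U(x)-U(y))}{|x-y|^{n+sp}}\,\mathrm{d}y.
\]
Reflecting $(y_1,y_2)$ in the line spanned by $(x_1,x_2)$ shows that $f_\delta(x)$ is parallel to $U(x)$. Since $U$ is linear on $\B$, the region $|x-y|<1-|x|$ contributes nothing. Hence $|f_\delta(x)|\le C(1-|x|)^{-sp_0}$, which is integrable on $\B$. By the convexity of $|\cdot|^p$,
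\[
I_p(u)\ge2^{-p}\int_{|x-y|>\delta}|U(x)-U(y)|^p\,\mathrm{d}\mu_p+p\,2^{2-p}\int_\B f_\delta\cdot\xi\,\mathrm{d}x.
\]
By \eqref{eq:xi} we have $|f_\delta\cdot\xi|=|f_\delta|\,|\xi\cdot U|/|U|\le o(R^2)|f_\delta|$. Letting $\delta\to0$ we obtain
\begin{equation}\label{eq:flat}
I_p(u)\ge\tfrac12I_p(U)-o(R^2).
\end{equation}

\textbf{Step 4: The curvature term.} Put $\kappa(a,b):=\mathcal R(a,b)/|a-b|^2$ and $\kappa(a,a):=0$. This function is bounded for $|a|,|b|\le1$, continuous off the diagonal and homogeneous of degree two. Define
\[
J_p(u):=\int|u(x)-u(y)|^p\,\kappa(u(x),u(y))\,\mathrm{d}\mu_p.
\]
By \eqref{eq:exp}, for $|a|,|b|\le1$,
\[
R^{-p}d^p(Ra,Rb)=|a-b|^p\big(1-\tfrac p6R^2\kappa(a,b)+O(R^3)\big).
\]
So \eqref{eq:energy} gives first $I_p(u)\le\frac12I_p(U)+O(R^2)$, and then, together with \eqref{eq:flat},
\begin{equation}\label{eq:J}
J_p(u)\ge\tfrac12J_p(U)-o(1).
\end{equation}
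By \eqref{eq:xi}, the functions $|u(x)-u(y)|^p|x-y|^{-n-sp}$ converge almost everywhere to $\frac12|U(x)-U(y)|\,|x-y|^{-n-s}$. Their integrals converge to $\frac12I_1(U)$, so they converge in $L^1$ by Scheff\'e's lemma. It follows that $J_p(u)\to J_1(U/2)=\frac18J_1(U)$. On the other hand $J_p(U)\to J_1(U)$, and $J_1(U)>0$ by the choice of the plane. This contradicts \eqref{eq:J}.
\end{proof}

\section{Diffusion tensor regularization}\label{sec:DT}
In this section $\SPD$ is the set of symmetric positive definite $m\times m$ matrices, $m\ge2$. We apply our results to the two constraint sets of \cite{FMS},
\[
\SPDl_z:=\{A\in\SPD:\|\mathrm{Log}(A)\|_F\le z\},\qquad
\SPDs_{[\underline\ve,\bar\ve]}:=\{A\in\SPD:\mathrm{spec}(A)\subset[\underline\ve,\bar\ve]\},
\]
where $z>0$, $0<\underline\ve<\bar\ve<\infty$ and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The Euclidean metric}
For the log-Euclidean metric, uniqueness on $\SPDl_z$ holds for every $z$ \cite{FMS}. For the Euclidean double integral, which is also discussed there, it depends on $z$.

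\begin{corollary}\label{cor:euclid}
Let $K=\SPDl_z$ and $d(A,B)=\|A-B\|_F$. If $z\le\sqrt2$, every $\F_\theta$ has a unique minimizer for every $p>1$. If $z>\sqrt2$, then for every $p$ close enough to $1$ some denoising instance has more than one minimizer.
\end{corollary}

\begin{proof}
A closed subset of a Euclidean space is a Busemann space exactly when it is convex. By Theorem~\ref{thm:main} we have to decide when $K$ is convex. By Davis' theorem on spectral functions \cite{Davis}, this is the case if and only if the set of eigenvalue vectors $\{\lambda\in(0,\infty)^m:f(\lambda)\le z^2/2\}$ is convex, where $f(\lambda):=\frac12\sum_i\log^2\lambda_i$. That set is diffeomorphic to a closed ball. So it is convex if and only if the Hessian of $f$ is non-negative on all tangent spaces of its boundary.

Write $x_i=\log\lambda_i$, and write tangent vectors as $(\lambda_i\xi_i)_i$. The condition becomes
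\[
\sum_ix_i\xi_i^2\le1\quad\text{whenever }|x|=z,\ |\xi|=1,\ x\cdot\xi=0.
\]
With $c:=\frac12(\max_i\xi_i+\min_i\xi_i)$ we have
\[
\sum_ix_i\xi_i^2=\sum_ix_i\xi_i(\xi_i-c)\le z\max_i|\xi_i-c|\le z/\sqrt2.
\]
Equality holds for $x=z(e_1+e_2)/\sqrt2$ and $\xi=(e_1-e_2)/\sqrt2$.
\end{proof}

\subsection{The Bures--Wasserstein metric}
On positive semidefinite matrices this metric is given by
\[
\boxed{d_{\mathrm{BW}}^2(A,B):=\tr A+\tr B-2\tr\big(B^{1/2}AB^{1/2}\big)^{1/2}.}
\]
On $\SPD$ it is a Riemannian distance which has positive sectional curvatures \cite{Takatsu}. It shows that for a single exponent non-positive curvature is not necessary, even on large sets. Part (a) below rests on known convexity properties, and part (b) shows that its range is optimal.

\begin{theorem}\label{thm:BW}
Let $K=\SPDs_{[\underline\ve,\bar\ve]}$ and $d=d_{\mathrm{BW}}$.
\begin{enumerate}
\item If $p\ge2$, every $\F_\theta$ has a unique minimizer.
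\item If $1<p<2$ and $\bar\ve/\underline\ve$ is large enough, depending only on $p$ and $m$, the problem is not stably solvable on $\Theta_0$. In particular, some denoising instance has more than one minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use two facts from \cite{BJL}. First, $d^2(A,B)$ is the minimum of $\tr(A+B-2X)$ over all $X$ for which $\left(\begin{smallmatrix}A&X\\X^T&B\end{smallmatrix}\right)$ is positive semidefinite, so $d^2$ is jointly convex. Second, $X\mapsto\tr X^{1/2}$ is strictly concave on $\SPD$, so $d^2(\cdot,F)$ is strictly convex for $F\in\SPD$. The arithmetic mean is thus a strict $2$-convex mean on the convex set $K$, and Lemma~\ref{lem:suff} applies.

(b) Suppose that the problem is convexlike on $\Theta_0$ for ratios $\bar\ve/\underline\ve=r_j^2\to\infty$. Since $d(cA,cB)=\sqrt c\,d(A,B)$, we may take $K=\SPDs_{[1/r_j,r_j]}$. For $0<\tau<1$ put
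\[
a:=e_1+\tau e_2,\qquad b:=e_1-\tau e_2,\qquad A:=aa^T,\qquad B:=bb^T.
\]
For large $j$ apply \eqref{eq:split} to the constant images $A_j:=A+I/r_j$ and $B_j:=B+I/r_j$. Then $\bar w$ is a constant $M_j\in Z(A_j,B_j)$. The $M_j$ are bounded, and a limit point $M$ satisfies
\begin{equation}\label{eq:BW}
d^p(M,F)\le\tfrac12d^p(A,F)+\tfrac12d^p(B,F)
\end{equation}
for all $F\in\SPD$, and by continuity for all positive semidefinite $F$.

For $F=ff^T$ we have $d^2(M,F)=\tr M+|f|^2-2\sqrt{f^TMf}$. If $f=te_1$ or $f=te_2$, then $d(A,F)=d(B,F)$, so that $d(M,F)\le d(A,F)$. Taking $t=0$ and letting $t\to\infty$ gives
\[
\tr M\le1+\tau^2,\qquad M_{11}\ge1,\qquad M_{22}\ge\tau^2.
\]
All three are therefore equalities, and $a^TMa+b^TMb=2(1+\tau^4)$. Hence
\[
\max\{d^2(M,A),d^2(M,B)\}\ge2+2\tau^2-2\sqrt{1+\tau^4}\ge2\tau^2-\tau^4.
\]
Since $d(A,B)=2\tau$, the choices $F=A$ and $F=B$ in \eqref{eq:BW} bound this maximum by $4^{1-1/p}\tau^2$. For $p<2$ we have $4^{1-1/p}<2$, which gives a contradiction for small $\tau$. The claim now follows from Theorem~\ref{thm:hidden}.
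\end{proof}

\subsection{Conclusion}
We have shown that the curvature condition behind the uniqueness theorem of \cite{FMS} is, in Busemann's form, necessary as well as sufficient when all exponents $p>1$ are admitted. For a single exponent a weaker convexity is necessary. Where it fails, no continuous reconstruction method can minimize the functional to arbitrary accuracy on all data. The instances with several minimizers come from a topological argument and are not explicit. We have not determined the optimal constants in Theorem~\ref{thm:balls}, nor whether Theorem~\ref{thm:mean} extends to $sp\ge1$.

\end{document}
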